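\documentclass{amsart}
\usepackage{amsfonts,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\K{\mathbf{K}}
\def\B{\mathbf{B}}
\def\X{\mathbf{X}}
\def\Y{\mathbf{Y}}
\def\bP{\mathbf{P}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\bu{\mathbf{u}}

\begin{document}

\title[The ``joint+marginal'' hierarchy]{An elementary convergence proof for the ``joint+marginal'' hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given a family of polynomial optimization problems indexed by a compact set $\Y$, and a probability measure $\varphi$ on $\Y$, Lasserre's ``joint+marginal'' relaxations recover in the limit the mean optimal value, the optimal value function and, under a uniqueness assumption, all moments of the optimal solution. We give a short and self-contained proof of this theorem, which calls on no Positivstellensatz, moment theorem, duality theorem or weak compactness. We write down a certificate made of squares of smooth functions and truncate their Chebyshev series. This gives convergence of the values for every polynomial objective, and convergence of the moments follows by perturbing the objective. The proof works for any $\varphi$, and it bounds the limiting moments when minimizers are not unique.
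\end{abstract}

\keywords{Parametric optimization; moment relaxations; sums of squares}
\subjclass{90C22, 90C31, 41A10}
\maketitle

\section{Introduction}

In parametric polynomial optimization one minimizes a polynomial $f(\x,\y)$ over $\x$, under polynomial constraints on $(\x,\y)$, and asks how the optimal value $J(\y)$ and the minimizer $\x^*(\y)$ depend on $\y\in\Y$. Lasserre \cite{jm} showed that one hierarchy of semidefinite programs treats all parameters together. Its unknowns stand for the moments of a joint law of $(\x,\y)$ whose $\y$-marginal $\varphi$ is prescribed. His main result \cite[Theorem 3.3]{jm} assumes that $\x^*(\y)$ is unique almost everywhere. It states that the optimal values tend to $\int J\,d\varphi$ and that nearly optimal solutions tend to the moments of $(\x^*(\y),\y)$. Its dual companion \cite[Theorem 3.5]{jm} gives polynomial minorants that converge to $J$.

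The proof in \cite{jm} bounds the approximate moments by Putinar's Positivstellensatz \cite{putinar} and extracts a limit by the Banach--Alaoglu theorem. The moment form of Putinar's theorem represents this limit by a measure, which is then identified by determinacy, measurable selection and disintegration. The dual statement also uses strong duality for infinite-dimensional linear programs. Tacchi \cite{tacchi} streamlined this scheme for generalized moment problems with a unique optimal measure, still through weak compactness, Putinar's theorem and conic duality. For the dual statement alone there is a shorter route \cite{quantifiers}: approximate the semicontinuous function $J$ from one side, then apply Putinar's theorem. Gamertsfelder and Mourrain \cite{gm} pass from optimal values for all objectives to moments, and obtain rates from an effective Positivstellensatz. They assume dual attainment, which here would force $J$ to equal a polynomial $\varphi$-almost everywhere.

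All these arguments leave the main difficulty to Putinar's theorem. Its usual proofs rest in turn on the spectral theorem \cite{schmudgen}, on pure states \cite{bss}, or on P\'olya's theorem \cite{schweighofer,averkov}.

\subsection*{Contribution}
We prove both theorems of \cite{jm} directly. The outside results that we use are Weierstrass approximation, monotone convergence, the absolute convergence of Fourier series of smooth functions and, for almost uniform convergence only, Egorov's theorem. There are three steps.

(a) A polynomial that is a weighted sum of squares of \emph{smooth functions} on a box becomes a weighted sum of squares of \emph{polynomials} once any $\epsilon>0$ is added (Lemma \ref{smooth}).

(b) A smooth certificate can be written down: penalize the constraints and take a square root. This yields nearly optimal dual solutions for every polynomial objective (Proposition \ref{key}), and hence convergence of the primal and dual values.

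(c) Applying (b) to the objectives $\pm\x^\alpha\y^\beta+\lambda f$, with $\lambda\to\infty$, traps the approximate moment of $\x^\alpha\y^\beta$ between two bounds. They coincide when the minimizer is unique. No subsequence or limit measure is needed.

Several ingredients are borrowed. The first step of Lemma \ref{smooth} is due to Gribling, de Klerk and Vera \cite[\S2.2]{gkv}, following \cite{kv}; we include its proof. Zhao and Gan \cite[\S3]{zg} truncate non-polynomial squares and absorb the error as in the second step. They aim at sharp degree bounds, work with power series, and build their certificates from the Krivine--Stengle theorem. Penalizing the constraints to gain positivity on a simple set appears in \cite{schweighofer,averkov}. Lemma \ref{penalty} is the classical penalty principle, lexicographic selection is standard, and reading minimizers off perturbed values is the idea of Danskin's theorem \cite{danskin}. What we add is the observation that with Chebyshev series smoothness suffices, so that the certificate becomes the explicit formula (\ref{certificate}), and the deduction of the whole theorem from that formula. As in \cite{jm}, no rate of convergence is claimed.

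\section{The underlying linear program}

\subsection*{The parametric problem}
Let $\x\in\R^n$ and $\y\in\R^p$. Given $f,h_1,\ldots,h_m\in\R[\x,\y]$ and $h_{m+1},\ldots,h_t\in\R[\y]$, put
\[
\Y:=\{\y: h_j(\y)\geq0,\ m<j\leq t\},\qquad
\K:=\{(\x,\y): h_j(\x,\y)\geq0,\ 1\leq j\leq t\}.
\]
As in \cite{jm}, we suppose throughout that $\K$ is compact and that $\K_\y:=\{\x:(\x,\y)\in\K\}$ is nonempty for each $\y\in\Y$. For $q\in\R[\x,\y]$ define the bounded function
\[
J_q(\y):=\min_{\x\in\K_\y}q(\x,\y),\qquad \y\in\Y.
\]
Write $J:=J_f$, and let $\X^*_\y$ be the set of minimizers of $f(\cdot,\y)$ on $\K_\y$. Finally, let $\varphi$ be any Borel probability measure on $\Y$.

\begin{lem}\label{penalty}
Let $a,b$ be continuous on a nonempty compact set $X$, and let $X_0$ be the set of minimizers of $b$. Then
\[
\min_X\,(a+\lambda b)-\lambda\min_X b\ \uparrow\ \min_{X_0}a\qquad\text{as }0\leq\lambda\uparrow\infty.
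\]
\end{lem}
\begin{proof}
We may suppose $\min b=0$. The left side is then nondecreasing and at most $\min_{X_0}a$. Let $c<\min_{X_0}a$. On the compact set $\{a\leq c\}$ the function $b$ is positive, so $a+\lambda b\geq c$ there for large $\lambda$. Off that set the inequality holds for all $\lambda\geq0$.
\end{proof}

\subsection{A linear program on measures}
The problem to be relaxed is
\[
\bP:\qquad \rho:=\inf_\mu\int_\K f\,d\mu,
\]
where $\mu$ runs over the Borel probability measures on $\K$ with $\y$-marginal $\varphi$.

\begin{prop}\label{lp}
{\rm (a)} For $q\in\R[\x,\y]$, the functions $J_q$ and $\y\mapsto\min_{\X^*_\y}q(\cdot,\y)$ are Borel. There is a Borel map $g:\Y\to\R^n$ with $g(\y)\in\X^*_\y$ for all $\y$.

{\rm (b)} The image $\mu^*$ of $\varphi$ under $\y\mapsto(g(\y),\y)$ solves $\bP$, and $\rho=\int J\,d\varphi$. If $\X^*_\y$ is a singleton for $\varphi$-almost all $\y$, then $\mu^*$ is the only solution.
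\end{prop}
\begin{proof}
(a) Call a family $(X_\y)$ of nonempty compact sets \emph{admissible} if $\y\mapsto\min_{X_\y}q(\cdot,\y)$ is Borel for every polynomial $q$. The family $(\K_\y)$ is admissible, since $\{J_q\leq c\}$ is the projection of the compact set $\K\cap\{q\leq c\}$. By Lemma \ref{penalty}, a family stays admissible when each $X_\y$ is replaced by the set of minimizers on $X_\y$ of a fixed polynomial. Do this with $f,x_1,\ldots,x_n$ in turn. The first step gives $(\X^*_\y)$, and the last gives singletons $\{g(\y)\}$. Taking $q=x_k$ shows that $g_k$ is Borel.

(b) For feasible $\mu$ we have $\int f\,d\mu-\int J\,d\varphi=\int(f(\x,\y)-J(\y))\,d\mu\geq0$. Equality holds exactly when $\x\in\X^*_\y$ $\mu$-almost everywhere, as it does for $\mu^*$. In the singleton case this condition reads $\x=g(\y)$ $\mu$-almost everywhere, which forces $\mu=\mu^*$.
\end{proof}

\section{The semidefinite hierarchy}

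\subsection{Notation and preliminary results}
Put $h_0:=1$ and $v_j:=\lceil(\deg h_j)/2\rceil$. Let $Q_i$ be the set of finite sums of terms $s^2h_j$, with $0\leq j\leq t$, $s\in\R[\x,\y]$ and $\deg s\leq i-v_j$. The union $Q:=\bigcup_iQ_i$ is a convex cone that contains all squares and is stable under multiplication by squares. Its elements are nonnegative on $\K$. Write $\bu:=(\x,\y)\in\R^d$, where $d:=n+p$. From now on we make the assumption of \cite{jm}:

\begin{assumption}\label{arch}
$R^2-u_1^2-\cdots-u_d^2\in Q$ for some $R>0$.
\end{assumption}

In particular $\K\subset\B:=[-R,R]^d$ and $\Y\subset[-R,R]^p$. By \emph{smooth} we mean real-valued and $C^\infty$ on a neighborhood of $\B$.

\subsubsection*{Chebyshev series}
The Chebyshev polynomials are defined by $T_l(\cos\theta)=\cos l\theta$ and $U_{l-1}(\cos\theta)\sin\theta=\sin l\theta$, for $l\geq0$. The products $T_\kappa(\bu):=\prod_kT_{\kappa_k}(u_k/R)$, $\kappa\in\N^d$, form a basis of $\R[\bu]$.

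If $s$ is smooth, the periodic function $s(R\cos\theta_1,\ldots,R\cos\theta_d)$ is $C^\infty$, so it is the sum of its absolutely convergent Fourier series \cite[Ch.~VII, \S1]{sw}. Let $\Vert s\Vert$ be the sum of the moduli of its Fourier coefficients. Since the coefficients of a product are given by convolution, $\Vert s\tilde s\Vert\leq\Vert s\Vert\,\Vert\tilde s\Vert$. The function is even in each $\theta_k$, so frequencies that differ only by signs have equal coefficients. Grouping them gives real numbers $c_\kappa$ with
\begin{equation}\label{series}
s=\sum_\kappa c_\kappa T_\kappa\ \text{ on }\B,\qquad \Vert s\Vert=\sum_\kappa|c_\kappa|<\infty.
\end{equation}
The partial sums are polynomials that tend to $s$ in this norm. When $s$ is a polynomial, (\ref{series}) is its finite expansion in the basis $(T_\kappa)$.

\begin{lem}\label{smooth}
Suppose that a polynomial $q$ equals $\sum_{j=0}^ts_j^2h_j$ on $\B$, with $s_0,\ldots,s_t$ smooth. Then $q+\epsilon\in Q$ for every $\epsilon>0$.
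\end{lem}
\begin{proof}
\emph{Step 1: $\Vert r\Vert+r\in Q$ for every polynomial $r$.} The set of polynomials $a$ with $1-a^2\in Q$ contains each $u_k/R$, by Assumption \ref{arch}. It is stable under $a\mapsto T_l(a)$ and under products, because
\[
1-T_l(a)^2=U_{l-1}(a)^2(1-a^2),\qquad 1-(ab)^2=(1-a^2)+a^2(1-b^2).
\]
So it contains each $T_\kappa$, and $2(1\pm T_\kappa)=(1\pm T_\kappa)^2+(1-T_\kappa^2)\in Q$. For $r=\sum c_\kappa T_\kappa$ we get $\Vert r\Vert+r=\sum|c_\kappa|\,(1+{\rm sign}(c_\kappa)T_\kappa)\in Q$.

\emph{Step 2.} Let $\tilde s_j$ be a partial sum of the series of $s_j$. The polynomial $r:=q-\sum_j\tilde s_j^2h_j$ equals $\sum_j(s_j-\tilde s_j)(s_j+\tilde s_j)h_j$ on $\B$. Hence $\Vert r\Vert\leq\epsilon$ if the partial sums are long enough, and then
\[
q+\epsilon=\sum_j\tilde s_j^2h_j+(\Vert r\Vert+r)+(\epsilon-\Vert r\Vert)\in Q.\qedhere
\]
\end{proof}

Both convergence theorems will follow from the next statement.

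\begin{prop}\label{key}
For every $q\in\R[\x,\y]$ and $\epsilon>0$ there is $w\in\R[\y]$ with
\[
q-w\in Q\qquad\text{and}\qquad\int_\Y w\,d\varphi\geq\int_\Y J_q\,d\varphi-\epsilon.
\]
\end{prop}
\begin{proof}
Let $\chi(\tau):=e^{1/\tau}$ for $\tau<0$ and $\chi(\tau):=0$ for $\tau\geq0$, so that $\chi\in C^\infty(\R)$. The function $b:=-\sum_{j=1}^t\chi(h_j)^2h_j$ is smooth and nonnegative, and its zero set is $\K$. For $\lambda\geq0$ consider the continuous function
\[
W_\lambda(\y):=\min_{\x\in[-R,R]^n}(q+\lambda b)(\x,\y),\qquad\y\in[-R,R]^p.
\]
For $\y\in\Y$, the minimum of $b(\cdot,\y)$ on $[-R,R]^n$ is $0$ and is attained exactly on $\K_\y$. So $W_\lambda\uparrow J_q$ on $\Y$, by Lemma \ref{penalty}. Put $\delta:=\epsilon/3$. By monotone convergence, fix $\lambda$ with $\int W_\lambda\,d\varphi\geq\int J_q\,d\varphi-\delta$. By the Weierstrass theorem, fix $w_0\in\R[\y]$ with $W_\lambda-\delta<w_0<W_\lambda$ on $[-R,R]^p$.

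Then $q+\lambda b-w_0>0$ on $\B$, so its square root is smooth. By the definition of $b$,
\begin{equation}\label{certificate}
q-w_0=\Bigl(\sqrt{q+\lambda b-w_0}\,\Bigr)^2+\sum_{j=1}^t\bigl(\sqrt\lambda\,\chi(h_j)\bigr)^2h_j\qquad\text{on }\B.
\end{equation}
Lemma \ref{smooth} gives $q-w_0+\delta\in Q$. Take $w:=w_0-\delta$.
\end{proof}

With no parameters ($p=0$), Proposition \ref{key} is Putinar's Positivstellensatz for nonempty $\K$, which has thus been proved along the way.

\subsection{The primal relaxations}
A vector $\z=(z_{\alpha\beta})_{|\alpha|+|\beta|\leq2i}$ defines a linear functional on polynomials of degree at most $2i$ by $L_\z(\x^\alpha\y^\beta):=z_{\alpha\beta}$. Let $\mathbf{M}_k(h\,\z)$ be the matrix of the quadratic form $s\mapsto L_\z(s^2h)$ on polynomials of degree at most $k$. For $2i\geq\max(\deg f,\max_j\deg h_j)$, the relaxation of order $i$ in \cite{jm} is
\begin{equation}\label{primal}
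\begin{array}{rl}
\rho_i:=\displaystyle\inf_\z&L_\z(f)\\
\text{s.t.}&\mathbf{M}_{i-v_j}(h_j\,\z)\succeq0,\quad j=0,\ldots,t,\\
&L_\z(\y^\beta)=\int_\Y\y^\beta\,d\varphi,\quad|\beta|\leq i.
\end{array}
\end{equation}
The matrix inequalities say exactly that $L_\z\geq0$ on $Q_i$. Nothing below changes if the marginal constraints are imposed for all $|\beta|\leq2i$.

\begin{thm}\label{main}
Let Assumption \ref{arch} hold, and let $\K_\y\neq\emptyset$ for all $\y\in\Y$.

{\rm (a)} $\rho_i\uparrow\rho$ as $i\to\infty$.

{\rm (b)} For large $i$, let $\z^i$ be feasible for (\ref{primal}) with $L_{\z^i}(f)-\rho_i\to0$ (for instance, $L_{\z^i}(f)\leq\rho_i+1/i$). Then for every $q\in\R[\x,\y]$,
\begin{equation}\label{sandwich}
\int_\Y\min_{\X^*_\y}q(\cdot,\y)\,d\varphi\leq\liminf_{i\to\infty}L_{\z^i}(q)\leq\limsup_{i\to\infty}L_{\z^i}(q)\leq\int_\Y\max_{\X^*_\y}q(\cdot,\y)\,d\varphi.
\end{equation}

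{\rm (c)} If moreover $\X^*_\y$ is a singleton for $\varphi$-almost all $\y$, then, with $g$ as in Proposition \ref{lp},
\[
\lim_{i\to\infty}z^i_{\alpha\beta}=\int_\Y g(\y)^\alpha\,\y^\beta\,d\varphi(\y)\qquad\text{for all }\alpha\in\N^n,\ \beta\in\N^p.
\]
\end{thm}
Section \ref{proofs} contains the proof. Parts (a) and (c) give \cite[Theorem 3.3]{jm}. Indeed $\varphi$ is absolutely continuous there, so uniqueness Lebesgue-almost everywhere implies uniqueness $\varphi$-almost everywhere.

\subsection{The dual relaxations}
The dual hierarchy of \cite{jm} is
\begin{equation}\label{dual}
\rho^*_i:=\sup\Bigl\{\int_\Y w\,d\varphi\ :\ w\in\R[\y],\ \deg w\leq2i,\ f-w\in Q_i\Bigr\}.
\end{equation}

\begin{thm}\label{maindual}
Let Assumption \ref{arch} hold, and let $\K_\y\neq\emptyset$ for all $\y\in\Y$.

{\rm (a)} $\rho^*_i\uparrow\rho$ as $i\to\infty$. In particular, (\ref{dual}) is feasible from some order $i_1$ on.

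{\rm (b)} For $i\geq i_1$, let $w_i$ be feasible for (\ref{dual}) with $\rho^*_i-\int w_i\,d\varphi\to0$. Then $w_i\leq J$ on $\Y$, and $w_i\to J$ in $L_1(\varphi)$. Moreover $\tilde w_i:=\max(w_{i_1},\ldots,w_i)$ tends to $J$ almost uniformly, that is, uniformly outside sets of arbitrarily small $\varphi$-measure.
\end{thm}
\begin{proof}
(a) A feasible $w$ satisfies $w\leq f$ on $\K$, hence $w\leq J$ on $\Y$. So $\rho^*_i\leq\int J\,d\varphi=\rho$. The feasible sets increase with $i$, and they eventually contain the polynomial given by Proposition \ref{key} for $q=f$ and any fixed $\epsilon>0$.

(b) We have $\int|J-w_i|\,d\varphi=\rho-\int w_i\,d\varphi\to0$. Since $w_i\leq\tilde w_i\leq J$, the nondecreasing sequence $(\tilde w_i)$ tends to $J$ in $L_1(\varphi)$, hence $\varphi$-almost everywhere. Egorov's theorem makes the convergence almost uniform.
\end{proof}

\subsection{Functionals and Boolean variables}
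Under uniqueness, (\ref{sandwich}) gives $L_{\z^i}(q)\to\int q(\x^*(\y))\,d\varphi$ for every $q\in\R[\x]$. Now let $x_k$ be constrained to $\{0,1\}$ and take $q=x_k$, without assuming uniqueness. Every limit point of $L_{\z^i}(x_k)$ then lies between the probability that \emph{all} minimizers have $x_k=1$ and the probability that \emph{some} minimizer does. These two statements contain \cite[Corollaries 3.6 and 3.7]{jm}.

\section{Appendix}\label{proofs}

\begin{proof}[Proof of Theorem \ref{main}]
Given $q\in\R[\x,\y]$ and $\epsilon>0$, take $w$ from Proposition \ref{key}. For all large $i$ we have $q-w\in Q_i$ and $\deg w\leq i$. For such $i$, every feasible point $\z$ of (\ref{primal}) satisfies
\begin{equation}\label{lower}
L_\z(q)\geq L_\z(w)=\int_\Y w\,d\varphi\geq\int_\Y J_q\,d\varphi-\epsilon.
\end{equation}

(a) A feasible point of order $i+1$ truncates to one of order $i$, so $\rho_i\leq\rho_{i+1}$. The moments of $\mu^*$ are feasible at every order, so $\rho_i\leq\rho$. By (\ref{lower}) with $q=f$, we have $\rho_i\geq\rho-\epsilon$ for large $i$.

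(b) By (a), $L_{\z^i}(f)\to\rho=\int J\,d\varphi$. Fix $\lambda\geq0$ and apply (\ref{lower}) to $q+\lambda f$. As $\epsilon$ is arbitrary,
\[
\liminf_{i\to\infty}L_{\z^i}(q)=\liminf_{i\to\infty}L_{\z^i}(q+\lambda f)-\lambda\rho\geq\int_\Y(J_{q+\lambda f}-\lambda J)\,d\varphi.
\]
By Lemma \ref{penalty} on $\K_\y$, the integrand increases from the bounded function $J_q$ to $\min_{\X^*_\y}q(\cdot,\y)$ as $\lambda$ goes from $0$ to $\infty$. Monotone convergence gives the first inequality in (\ref{sandwich}). Replacing $q$ by $-q$ gives the last.

(c) For $q=\x^\alpha\y^\beta$, both ends of (\ref{sandwich}) equal $\int g(\y)^\alpha\y^\beta\,d\varphi$.
\end{proof}

\end{document}
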